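\documentclass[11pt]{article}
\usepackage[paper=letterpaper,centering,margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rg}{\mathcal{R}\!g}
\newcommand{\df}{\,\mathrm{d}}

\begin{document}

\title{Unperturbed Pricing\\[4pt]
\large One Continuous Covariate Makes Certainty Equivalence Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contextual pricing with unknown price sensitivity is generally held to require price experiments and regret of order $\sqrt T$. We show that for random utility demand with analytic choice probabilities, such as logit and probit, one continuous covariate removes this need. The unmodified certainty equivalent rule has regret $C\log T+O(1)$, and no policy improves the constant $C$ outside a null set of parameters. For a single product, the shape of the valuation distribution may have unknown parameters too. If instead the size of the market is unknown, or demand is linear or exponential, then regret of order $\sqrt T$ is unavoidable whatever the covariates.
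\end{abstract}

\section{Introduction}

A seller who does not know demand can fit a model to past sales and charge the price that is best for the fitted model. This is the certainty equivalent rule. Its known weakness is incomplete learning: a wrong model may predict sales correctly at the prices that it recommends, and then the data never contradict it. The accepted remedy is to experiment. \citet{WZ} give a particularly simple version for generalized linear demand with contexts. They add noise of size $t^{-1/4}$ to the certainty equivalent price and obtain regret $O(\sqrt T\log T)$, close to the worst-case lower bound of order $\sqrt T$.

This leaves open when the noise is needed at all. Contexts move prices, but they also move demand directly, and the optimal price is a function of the context. It is not clear that the two effects can be separated. For linear demand they cannot, because the optimal price is linear in the context and the regressors are collinear.

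We show that the standard models of customer choice behave differently. Suppose that a wrong model predicts sales correctly at its own optimal prices. This gives an identity between analytic functions. The identity persists at covariate values that never occur, and there it conflicts with the fact that demand saturates at the size of the market. So no such model exists, and the certainty equivalent rule learns at the parametric rate. When the size of the market is unknown, both the argument and its conclusion fail.

\subsection{Overview}

The model and results are summarized here and stated formally in Sections~\ref{s:model} and~\ref{s:results}.

\smallskip
\noindent\textbf{Model.} A customer with context $c$ sees prices $p$ for $m$ products. Her utility for product $i$ is
\[
(Ac)_i-(Sc)_i\,p_i+\xi_i ,
\]
where $\xi$ is a random shock. She buys the best product if its utility is positive. The baseline utilities $A$ and the price sensitivities $S$ are unknown. We write $\beta_0$ for the vector of unknown parameters and $r(p,c;\beta_0)$ for expected revenue.

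\smallskip
\noindent\textbf{Pricing.} With $\hat\beta_{t-1}$ the maximum likelihood estimate, the seller charges
\[
p_t\in\argmax_p\; r(p,c_t;\hat\beta_{t-1}).
\]
There is no perturbation, no initial experiment and no tuning parameter.

\smallskip
\noindent\textbf{Results.} Suppose that one covariate is continuously distributed and affects demand. Under the regularity conditions of Section~\ref{s:model}, Theorem~\ref{t:upper} shows that the expected regret is
\[
\Rg(T;\beta_0)=C(\beta_0)\log T+O(1),\qquad C=\tfrac12\tr(Q\,\cI^{-1}).
\]
Here $\cI$ is the Fisher information at the optimal prices, and $Q$ measures the revenue lost to a small estimation error. Theorem~\ref{t:lower} shows that this constant is the best possible. Theorem~\ref{t:sqrt} identifies models in which the rate $\sqrt T$ is necessary.

\subsection{Contributions}

The main contribution is Theorem~\ref{t:upper}. It covers one product whose valuations lie in an analytic parametric family, many products under a known analytic random utility model, and the multinomial logit model with product-specific sensitivities. To our knowledge, the best earlier guarantees for these models with unknown sensitivity are of order $\sqrt T$, and they use deliberate exploration. Those guarantees are worst-case, whereas ours holds at each fixed parameter, so there is no conflict with the minimax lower bounds.

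We also answer the question for the model of \citet{WZ} with one product, binary sales and an analytic link $\mu$. Square-root regret is necessary exactly when $\mu/\mu'$ is affine, that is, for linear, exponential and power demand. For every other link the unperturbed rule is optimal.

The new mathematical ingredients are two rigidity results for optimal prices, Propositions~\ref{p:one} and~\ref{p:many}. They prove that the rule's own prices are informative, which is a property that analyses of greedy rules usually have to assume.

\section{Related Work}

We review incomplete learning, contextual pricing, greedy rules, and the sources of our methods.

\paragraph{Incomplete Learning.}
\citet{LR} and \citet{dBZ14} show that certainty equivalence can be inconsistent without contexts. \citet{BR} and \citet{KZ} prove lower bounds of order $\sqrt T$ using uninformative prices. \citet{BR} also obtain logarithmic regret for greedy likelihood pricing in one-parameter families where every price is informative. \citet{dBZ15} show that finite inventories create enough price variation for learning.

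\paragraph{Contextual Pricing.}
\citet{JN} and \citet{XW} obtain logarithmic regret when the law of the valuation noise is known, including its scale. This amounts to knowing the price sensitivity. Both papers find that the worst-case rate becomes $\sqrt T$ when the scale is unknown. Square-root rates for generalized linear demand are given by \citet{WZ}, \citet{BK}, \citet{ZJY} and \citet{WTL}, and for multinomial logit demand by \citet{JNS}.

\paragraph{Greedy Rules with Contexts.}
The closest result is that of \citet{QB}. They prove logarithmic regret for greedy least squares under linear demand, assuming that mean demand at an incumbent price is known. We assume no such knowledge, and Theorem~\ref{t:sqrt} shows that linear demand then requires square-root regret. \citet{CDFW} use diversity of features to estimate a nonparametric noise distribution from greedy prices in stages. For bandits with finitely many arms, \citet{BBK} and \citet{HLS} give diversity conditions under which exploration is free.

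\paragraph{Identification and Efficiency.}
Identification through nonlinearity is familiar in econometrics, for example in the selection model of \citet{He}. The links with $\mu/\mu'$ affine are the constant pass-through demands of \citet{BP}. Our lower bound for unknown market size rests on the rule of \citet{Ra}: at optimal prices, a small proportional price rise reduces all demands in the same proportion. The statistical tools are classical. We use a Hellinger bound for the likelihood, as in \citet{Zh}, and Le Cam's argument that superefficiency is confined to null sets \citep[Chapter~8]{vdV}. \citet{Ri} proves an analogue of Theorem~\ref{t:lower} for prediction.

\section{Problem Formulation}\label{s:model}

We describe a general pricing problem, then the choice model, and then the policy.

\subsection{Model and assumptions}

\emph{Revenue Optimization.}
Prices lie in a compact convex set $\cP\subset[0,\infty)^m$. Contexts $c_t$ are i.i.d.\ with law $\nu$ on a compact set $\cC\subset\R^d$, and $\E[cc^\top]\succ0$. The parameter lies in a known compact set $\cB\subset\R^k$. The response $y\in\{0,1,\dots,m\}$ is the product bought, with $0$ for no purchase. It has probability $q_y(p,c;\beta)$. These probabilities are positive and three times continuously differentiable on a neighborhood of $\cP\times\cC\times\cB$. Demand, revenue and the set of optimal prices are
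\[
D=(q_1,\dots,q_m),\qquad r(p,c;\beta)=p^\top D(p,c;\beta),\qquad \cP^\star(c;\beta)=\argmax_{p\in\cP}r(p,c;\beta).
\]
Throughout the paper we make the usual assumption that price bounds do not bind.
\begin{itemize}
\item[A1)] $\cP^\star(c;\beta)$ lies in the interior of $\cP$ for all $c\in\cC$ and $\beta\in\cB$.
\end{itemize}
An interior point $\beta$ of $\cB$ is \emph{regular} if, for every $c\in\cC$, the optimal price $p^\star(c;\beta)$ is unique and
\[
\Gamma(c;\beta):=-\nabla_p^2\, r(p^\star(c;\beta),c;\beta)\succ0 .
\]
Revenue need not be concave. For logit demand, every interior point is regular.

\medskip
\noindent\emph{Choice Model.}
Let $\beta=(A,S,\vartheta)$. Each of $A$ and $S$ ranges over a known linear space of $m\times d$ matrices, so coefficients may be shared or set to zero. The vector $\vartheta$ holds any unknown parameters of the law of the shocks. We assume that $Sc$ has positive entries on $\cB\times\cC$, and define the \emph{index}
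\[
z(p,c;\beta)=Ac-(Sc)\circ p ,
\]
where $\circ$ is the entrywise product. The shock $\xi\in\R^m$ has a density, and the customer selects the largest of $0,z_1+\xi_1,\dots,z_m+\xi_m$. Thus $q_y=F_y(z;\vartheta)$ for certain functions $F_0,\dots,F_m$. We write $F=(F_1,\dots,F_m)$.
\begin{itemize}
\item[A2)] For each $\vartheta$, the shock has a finite mean. The functions $F_y$ are real analytic in $(z,\vartheta)$ for all $z\in\R^m$, and $\partial F_0/\partial z_i<0$ for each $i$.
\end{itemize}
This holds for logit, nested logit and probit models. It also holds for any integrable shock after independent Gaussian noise of arbitrarily small variance is added. We require one of the following.
\begin{itemize}
\item[A3a)] \emph{One product, unknown shape.} Here $m=1$ and $\int\|\nabla_\vartheta F(z;\vartheta_0)\|\df z<\infty$. For every $\beta\ne\beta_0$ in $\cB$ and every $\gamma\ne0$, each of the functions
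\[
p\mapsto D(p,c;\beta)-D(p,c;\beta_0),\qquad p\mapsto\gamma^\top\nabla_\beta D(p,c;\beta_0)
\]
is, with positive $\nu$-probability, not identically zero on $\cP$.
\item[A3b)] \emph{Many products.} The law of $\xi$ is known and the rows of $S$ are equal.
\item[A3c)] \emph{Multinomial logit.} $F_i(z)=e^{z_i}/(1+\sum_je^{z_j})$, and the rows of $S$ may differ.
\end{itemize}
The last condition in A3a says only that a seller who was free to experiment could identify $\beta_0$. Under A3b, sensitivity may vary across customers but not across products. Finally, one covariate must be continuous and must matter.
\begin{itemize}
\item[A4)] There is a vector $v\neq0$ such that the conditional law of $c$, given the line $c+\R v$, almost surely has no atoms. Moreover $A_0v\ne(S_0v)\circ p$ for all $p\in\cP\cup\{0\}$.
\end{itemize}
Typically $v$ is a coordinate vector, and the other covariates may be discrete. If the covariate does not enter the sensitivities, as in \citet{WZ}, then the second part of A4 says that its coefficient is nonzero.

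\medskip
\noindent\emph{Time and Regret.}
A policy selects $p_t\in\cP$ from $c_t$, the past observations and an independent random seed, without reference to the horizon. Let $\cF_t$ be generated by the seed and the first $t$ observations. The revenue gap and the regret are
\[
G(p,c;\beta)=\max_{p'\in\cP}r(p',c;\beta)-r(p,c;\beta),\qquad
\Rg(T;\beta)=\E_\beta\sum_{t=1}^TG(p_t,c_t;\beta).
\]

\subsection{Certainty Equivalent Pricing}

The rule starts from any $\hat\beta_0\in\cB$ and repeats four steps. Ties are broken in any measurable way.
\begin{quote}
\textbf{Context:} Observe $c_t$.\\
\textbf{Price:} Charge $p_t\in\cP^\star(c_t;\hat\beta_{t-1})$.\\
\textbf{Response:} Observe $y_t$.\\
\textbf{Estimate:} Let $\hat\beta_t$ maximize $L_t(\beta)=\sum_{s\le t}\log q_{y_s}(p_s,c_s;\beta)$ over $\cB$.
\end{quote}

\section{Main Results}\label{s:results}

For a regular parameter $\beta$, let $J(c)=\nabla_\beta\, p^\star(c;\beta)$ and define
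\[
Q(\beta)=\E\big[J(c)^\top\Gamma(c;\beta)J(c)\big],\qquad
\cI(\beta)=\E\bigg[\sum_{y=0}^m\frac{\nabla_\beta q_y\,\nabla_\beta q_y^\top}{q_y}\big(p^\star(c;\beta),c;\beta\big)\bigg].
\]
When $\cI(\beta)\succ0$, put $C(\beta)=\frac12\tr\big(Q(\beta)\cI(\beta)^{-1}\big)$. The three theorems below are proved in Appendix~\ref{a:main}.

\begin{theorem}\label{t:upper}
Assume A1, A2, one of A3a--A3c, and A4, and let $\beta_0$ be regular. Then $\cI(\beta_0)\succ0$. Under the certainty equivalent rule, $\hat\beta_t\to\beta_0$ almost surely and
\[
\Rg(T;\beta_0)=C(\beta_0)\log T+O(1).
\]
\end{theorem}

No form of experimentation improves the leading term.

\begin{theorem}\label{t:lower}
Assume A1 and fix any policy. For Lebesgue almost every regular $\beta$ with $\cI(\beta)\succ0$,
\[
\limsup_{T\to\infty}\frac{\Rg(T;\beta)}{\log T}\ge C(\beta).
\]
\end{theorem}

We say that a model \emph{forces square-root regret} if, for every policy, $\limsup_T\Rg(T;\beta)/\sqrt T>0$ at almost every regular parameter.

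\begin{theorem}\label{t:sqrt}
Assume A1.
\begin{itemize}
\item[(a)] Take a choice model that satisfies A2 and in which the rows of $S$ are equal. Replace its demand by $\lambda F$, where the market size $\lambda\in[\lambda_1,\lambda_2]$ is a further unknown parameter and $0<\lambda_1<\lambda_2\le1$. This model forces square-root regret for every context distribution.
\item[(b)] Let $m=1$, let the first coordinate of $c$ be $1$, and let $D=\mu(a^\top c-bp)$ with $\beta=(a,b)$ and $b>0$. Suppose that $\mu$ is analytic, with $0<\mu<1$ and $\mu'>0$, on an open interval containing all values of the index. If $\mu/\mu'$ is affine, then the model forces square-root regret for every context distribution. Otherwise, the conclusions of Theorem~\ref{t:upper} hold at every regular $\beta_0$ that satisfies A4.
\end{itemize}
\end{theorem}

Part (a) describes a seller who cannot distinguish a period with no customer from a customer who does not buy, as in \citet{TvR}. Counting the customers who leave therefore reduces regret from order $\sqrt T$ to order $\log T$.

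\subsection{Additional Notation}

We write $\|\cdot\|$ for the Euclidean norm and $|E|$ for Lebesgue measure. The positive constants $K$ and $\kappa$ may change from line to line. They may depend on the model and the true parameter, but not on time. We abbreviate $p^\star(c)=p^\star(c;\beta_0)$. The prediction error of $\beta$ at the prices recommended by $\beta'$ is
\[
\Delta(\beta',\beta)=\E\Big[\min_{p\in\cP^\star(c;\beta')}\|D(p,c;\beta)-D(p,c;\beta_0)\|^2\Big].
\]
We call a regular $\beta_0$ \emph{self-identifying} if
\begin{equation}\label{e:self}
\cI(\beta_0)\succ0,\qquad \Delta(\beta,\beta)>0\quad\text{and}\quad\Delta(\beta_0,\beta)>0\quad\text{for all }\beta\in\cB\setminus\{\beta_0\}.
\end{equation}
The middle condition says that every wrong model is contradicted at its own prices.

\subsection{Key Additional Results}

The following results are proved in Appendix~\ref{a:more}. The first collects standard consequences of regularity.

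\begin{lemma}\label{l:reg}
Let $\beta_0$ be regular. There is a closed ball $N$ of regular parameters, centered at $\beta_0$, such that $p^\star(c;\beta)$ and its first two derivatives in $\beta$ are continuous on $\cC\times N$, and
\[
\kappa\|p-p^\star(c;\beta)\|^2\le G(p,c;\beta)\le K\|p-p^\star(c;\beta)\|^2\qquad\text{on }\cP\times\cC\times N.
\]
Moreover, $\|p-p^\star(c)\|\le K\|\beta-\beta_0\|$ for all $\beta\in\cB$, $c\in\cC$ and $p\in\cP^\star(c;\beta)$.
\end{lemma}

The next two propositions are the core of the paper. Consider one product with demand $\mu(z)$, where $z=u-\sigma p$. The first-order condition for the price is $\sigma p=\mu(z)/\mu'(z)$. Proposition~\ref{p:one} says that a certain type of relation can hold at these prices only if it holds at all prices.

\begin{proposition}\label{p:one}
Let $\mu$ be an analytic distribution function on $\R$ with $\mu'>0$ and a finite mean. Put $x(z)=\mu(z)/\mu'(z)$ and $u(z)=z+x(z)$. Let $\psi$ be analytic on $\R$ with $\int|\psi|\df\mu<\infty$, and let $f,g,\sigma$ be affine functions with $\sigma\not\equiv0$. Suppose that
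\begin{equation}\label{e:one}
\sigma(u(z))\,\big[f(u(z))-\psi(z)\big]=x(z)\,g(u(z))
\end{equation}
for uncountably many $z$. Then $f(u)-g(u)p=\psi(u-\sigma(u)p)$ for all real $u$ and $p$.
\end{proposition}

With many products, optimal prices can be collinear with the covariates only in a degenerate way.

\begin{proposition}\label{p:many}
Assume A2 and either A3b or A3c. Let $u,\sigma,f,g:\R\to\R^m$ be affine with $g\not\equiv0$. Under A3b, suppose that $\sigma$ and $g$ each have equal coordinates. Let $\Lambda\subset\R$ be uncountable. For each $s\in\Lambda$, suppose that $\sigma(s)$ has positive entries and that $p(s)$ is a stationary point of $p\mapsto p^\top F(u(s)-\sigma(s)\circ p)$ with
\[
g(s)\circ p(s)=f(s).
\]
Then, after finitely many points are removed from $\Lambda$, the index $u(s)-\sigma(s)\circ p(s)$ is constant on $\Lambda$, and $p(s)=\bar p/\ell(s)$ for a vector $\bar p$ and a real affine function $\ell$.
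\end{proposition}

Together these rule out incomplete learning.

\begin{proposition}\label{p:self}
Under the assumptions of Theorem~\ref{t:upper}, $\beta_0$ is self-identifying.
\end{proposition}

The remaining two results do not use the choice model.

\begin{proposition}\label{p:rate}
Let $\beta_0$ be self-identifying. Under the certainty equivalent rule, with probability $1-O(t^{-2})$,
\[
\|\hat\beta_n-\beta_0\|^2\le\frac{K\log t}{n}\qquad\text{for all }1\le n\le t.
\]
\end{proposition}

\begin{proposition}\label{p:scale}
Suppose that $\nabla_pD$ is symmetric. Suppose also that there are affine maps $\Phi_\delta$ of $\R^k$, tending to the identity as $\delta\downarrow0$, such that for small $\delta$
\begin{equation}\label{e:scale}
D(p,c;\Phi_\delta\beta)=(1+\delta)\,D\big((1+\delta)p,c;\beta\big).
\end{equation}
Then the model forces square-root regret.
\end{proposition}

Equation \eqref{e:scale} describes a larger market of more price-sensitive customers. Near the optimal prices it is almost indistinguishable from the original market, in every context at once. This one symmetry is behind both negative results in Theorem~\ref{t:sqrt}.

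\section{A Worked Example}

Consider the logistic model simulated by \citet{WZ}, here with bounded contexts that include an intercept. Demand is $\mu(a^\top c-bp)$ with $\mu(z)=1/(1+e^{-z})$. Let $q$ be the purchase probability at the optimal price, and let $x=bp^\star$. The first-order condition gives $x=1/(1-q)$. As a function of $u=a^\top c$, the quantity $x$ has derivative $q$, which increases with $u$. Also $\Gamma=bq$. For a direction $\gamma=(\alpha,\eta b)$ it follows that
\[
\gamma^\top\cI\gamma=\E\big[q(1-q)(\alpha^\top c-\eta x)^2\big],\qquad
\gamma^\top Q\gamma=\frac1b\,\E\big[q\,(q\,\alpha^\top c-\eta x)^2\big].
\]
The information about the price sensitivity is thus the weighted residual from regressing $x$ on $c$. It is positive under A4 because $x$ is strictly convex in $u$. For the linear link, $x=u/2$ and the residual is zero. The residual also vanishes as the coefficients of the non-constant covariates tend to zero. This is how logarithmic regret at fixed parameters coexists with a worst case of order $\sqrt T$.

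\section{Discussion, Conclusions and Future Directions}

In the choice models considered here, a seller who counts her customers and observes one relevant continuous covariate gains nothing, to leading order, from experimenting. The square-root cost paid by perturbed pricing is necessary when the model cannot separate the size of the market from its price sensitivity.

Theorem~\ref{t:upper} has limits. It is asymptotic, and its $O(1)$ term comes from a compactness argument and is not explicit. The constant $C$ can be very large when optimal prices are close to linear in the context, so perturbation may still help over short horizons. The model must also be correctly specified. Price experiments protect against an error in the functional form, and the unperturbed rule has no such protection.

We leave two questions open. One is whether Proposition~\ref{p:one} extends to many products with an unknown shock distribution. The other is to find the exact optimal regret in the transition where the smallest eigenvalue of $\cI$ is of order $T^{-1/2}$.

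\begin{thebibliography}{99}
\small

\bibitem[Ban and Keskin(2021)]{BK}
G.-Y. Ban and N.~B. Keskin. Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. \emph{Management Science}, 67(9), 2021.

\bibitem[Bastani et~al.(2021)]{BBK}
H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67(3), 2021.

\bibitem[Broder and Rusmevichientong(2012)]{BR}
J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4), 2012.

\bibitem[Bulow and Pfleiderer(1983)]{BP}
J.~Bulow and P.~Pfleiderer. A note on the effect of cost changes on prices. \emph{Journal of Political Economy}, 91(1), 1983.

\bibitem[Chai et~al.(2026)]{CDFW}
J.~Chai, Y.~Duan, J.~Fan, and K.~Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

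\bibitem[den Boer and Zwart(2014)]{dBZ14}
A.~den Boer and B.~Zwart. Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science}, 60(3), 2014.

\bibitem[den Boer and Zwart(2015)]{dBZ15}
A.~den Boer and B.~Zwart. Dynamic pricing and learning with finite inventories. \emph{Operations Research}, 63(4), 2015.

\bibitem[Hao et~al.(2020)]{HLS}
B.~Hao, T.~Lattimore, and C.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. In \emph{AISTATS}, 2020.

\bibitem[Heckman(1979)]{He}
J.~Heckman. Sample selection bias as a specification error. \emph{Econometrica}, 47(1), 1979.

\bibitem[Javanmard and Nazerzadeh(2019)]{JN}
A.~Javanmard and H.~Nazerzadeh. Dynamic pricing in high-dimensions. \emph{Journal of Machine Learning Research}, 20(9), 2019.

\bibitem[Javanmard et~al.(2019)]{JNS}
A.~Javanmard, H.~Nazerzadeh, and S.~Shao. Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. arXiv:1901.01030, 2019.

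\bibitem[Keskin and Zeevi(2014)]{KZ}
N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5), 2014.

\bibitem[Lai and Robbins(1982)]{LR}
T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics}, 3(1), 1982.

\bibitem[Qiang and Bayati(2016)]{QB}
S.~Qiang and M.~Bayati. Dynamic pricing with demand covariates. arXiv:1604.07463, 2016.

\bibitem[Ramsey(1927)]{Ra}
F.~P. Ramsey. A contribution to the theory of taxation. \emph{Economic Journal}, 37, 1927.

\bibitem[Rissanen(1986)]{Ri}
J.~Rissanen. Stochastic complexity and modeling. \emph{Annals of Statistics}, 14(3), 1986.

\bibitem[Talluri and van Ryzin(2004)]{TvR}
K.~Talluri and G.~van Ryzin. Revenue management under a general discrete choice model of consumer behavior. \emph{Management Science}, 50(1), 2004.

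\bibitem[Tsybakov(2009)]{Ts}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van der Vaart(1998)]{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Walton and Zhang(2020)]{WZ}
N.~Walton and Y.~Zhang. Perturbed pricing. arXiv:2010.12300, 2020.

\bibitem[Wang et~al.(2025)]{WTL}
H.~Wang, K.~Talluri, and X.~Li. On dynamic pricing with covariates. \emph{Operations Research}, 2025. doi:10.1287/opre.2021.0802.

\bibitem[Xu and Wang(2021)]{XW}
J.~Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. In \emph{NeurIPS}, 2021.

\bibitem[Zhang(2006)]{Zh}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Zhao et~al.(2024)]{ZJY}
Z.~Zhao, F.~Jiang, and Y.~Yu. Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424, 2024.

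\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{a:main}

Besides the results of Section~\ref{s:results}, we use an averaging bound, Lemma~\ref{l:avg}. It is stated and proved directly after the proof of Theorem~\ref{t:upper}.

\subsection{Proof of Theorem~\ref{t:upper}}

\begin{proof}
By Proposition~\ref{p:self}, $\beta_0$ is self-identifying. This is the only use of A2--A4. Write $\cI=\cI(\beta_0)$, $Q=Q(\beta_0)$ and
\[
\varepsilon_t=\hat\beta_t-\beta_0,\qquad \zeta_s=\nabla_\beta\log q_{y_s}(p_s,c_s;\beta_0),\qquad U_t=\sum_{s\le t}\zeta_s .
\]
The process $U_t$ is a martingale with bounded increments.

By Proposition~\ref{p:rate} and Lemma~\ref{l:reg}, with probability $1-O(t^{-2})$,
\begin{equation}\label{e:good1}
\|\varepsilon_t\|^2\le\frac{K\log t}t,\qquad\sum_{s\le t}\|p_s-p^\star(c_s)\|\le K\sqrt{t\log t}.
\end{equation}
The first bound and the Borel--Cantelli Lemma give $\hat\beta_t\to\beta_0$ almost surely. Now apply Lemma~\ref{l:avg} to the entries of $\nabla_\beta\log q_y\nabla_\beta\log q_y^\top$ and of $-\nabla_\beta^2\log q_y$. Both matrices have mean $\cI$ at the optimal prices. So, with probability $1-O(t^{-2})$,
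\begin{equation}\label{e:good2}
\sum_{s\le t}\zeta_s\zeta_s^\top=t\cI+O(\sqrt{t\log t}),\qquad-\nabla^2L_t(\beta_0)=t\cI+O(\sqrt{t\log t}).
\end{equation}

Suppose that \eqref{e:good1} and \eqref{e:good2} hold and $t$ is large. Then $\hat\beta_t$ is interior to $\cB$, and a Taylor expansion gives
\[
0=\nabla L_t(\hat\beta_t)=U_t-t\cI\varepsilon_t+O(\log t).
\]
Hence $\varepsilon_t=\cI^{-1}U_t/t+O(\log t/t)$. By Lemma~\ref{l:reg}, $p^\star(c;\hat\beta_t)-p^\star(c)=J(c)\varepsilon_t+O(\|\varepsilon_t\|^2)$ uniformly in $c$. Expanding revenue about its maximum, we obtain
\begin{align*}
\E[G(p_{t+1},c_{t+1};\beta_0)\mid\cF_t]
&=\tfrac12\varepsilon_t^\top Q\varepsilon_t+O(\|\varepsilon_t\|^3)\\
&=\frac{U_t^\top\cI^{-1}Q\,\cI^{-1}U_t}{2t^2}+O\big((\log t/t)^{3/2}\big).
\end{align*}
Both $G$ and $U_t/t$ are bounded, so the exceptional event contributes $O(t^{-2})$ to the expectation of each side. By \eqref{e:good2}, $\E[U_tU_t^\top]=\E\sum_{s\le t}\zeta_s\zeta_s^\top=t\cI+O(\sqrt{t\log t})$. Therefore
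\[
\E\,G(p_{t+1},c_{t+1};\beta_0)=\frac{\tr(Q\,\cI^{-1})}{2t}+O\big((\log t/t)^{3/2}\big).
\]
The error is summable over $t$, and the theorem follows.
\end{proof}

\begin{lemma}\label{l:avg}
Let $\beta_0$ be regular. Let $\phi(p,c,y)$ be bounded and uniformly Lipschitz in $p$, and put $\bar\phi(p,c)=\sum_yq_y(p,c;\beta_0)\phi(p,c,y)$. Under any policy, with probability $1-O(t^{-2})$,
\[
\Big|\sum_{s\le t}\phi(p_s,c_s,y_s)-t\,\E\bar\phi(p^\star(c),c)\Big|\le K\sqrt{t\log t}+K\sum_{s\le t}\|p_s-p^\star(c_s)\|.
\]
\end{lemma}

\begin{proof}
The terms $\phi(p_s,c_s,y_s)-\bar\phi(p_s,c_s)$ and $\bar\phi(p^\star(c_s),c_s)-\E\bar\phi(p^\star(c),c)$ are bounded martingale differences, so the Azuma--Hoeffding Inequality bounds their sums. The remaining terms are $\bar\phi(p_s,c_s)-\bar\phi(p^\star(c_s),c_s)$, and $\bar\phi$ is Lipschitz in $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

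We use Anderson's Lemma \citep[Lemma~8.5]{vdV}. It states that if $Y$ is a centered Gaussian vector and $\omega\ge0$ has symmetric convex sublevel sets, then $\E\,\omega(Y+w)\ge\E\,\omega(Y)$ for every $w$.

\begin{proof}
The regular parameters with $\cI\succ0$ form an open set, and $C$ is continuous on it. Suppose that the theorem fails. Then this set has a compact subset $E$ with $|E|>0$ such that, for some $\eta>0$ and $T_0$,
\begin{equation}\label{e:super}
\Rg(T;\beta)\le(C(\beta)-\eta)\log T\qquad\text{for all }\beta\in E,\ T\ge T_0 .
\end{equation}
Write $p_{t+1}=\pi_t(c_{t+1})$, where the function $\pi_t$ is determined by $\cF_t$. Fix $M>0$ and define
\[
g_t(\beta,c)=\E_\beta\min\{M,\;t\,G(\pi_t(c),c;\beta)\},
\]
with $g_t=0$ for $\beta\notin\cB$. Let $\rho_\tau$ be the centered Gaussian law on $\R^k$ with covariance $\tau\,\mathrm{Id}$.

\smallskip
\emph{Step 1: a local bound.} Fix $\beta\in E$ and $c\in\cC$, and evaluate $J$, $\Gamma$ and $\cI$ there. Put $\omega(w)=\min\{M,\frac12w^\top\Gamma w\}$. Let $Y$ be centered Gaussian with covariance $(\cI+\tau^{-1}\mathrm{Id})^{-1}$. We claim that
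\begin{equation}\label{e:local}
\liminf_{t\to\infty}\int g_t(\beta+h/\sqrt t,c)\,\rho_\tau(\mathrm dh)\ge\E\,\omega(JY).
\end{equation}
By \eqref{e:super} and Lemma~\ref{l:reg}, $\E_\beta\sum_{s\le t}\|p_s-p^\star(c_s;\beta)\|^2=O(\log t)$. So Lemma~\ref{l:avg} shows that the two matrices in \eqref{e:good2}, evaluated at $\beta$ and divided by $t$, tend to $\cI$ in probability. By the martingale central limit theorem, $Z_t=\nabla L_t(\beta)/\sqrt t$ converges in law to $Z\sim\mathcal N(0,\cI)$. For fixed $h$, a Taylor expansion gives
\[
\exp\{L_t(\beta+h/\sqrt t)-L_t(\beta)\}=W(h,Z_t)\,e^{o_P(1)},\qquad W(h,z)=\exp\{h^\top z-\tfrac12h^\top\cI h\}.
\]

Let $w_t=\sqrt t\,(\pi_t(c)-p^\star(c;\beta))$. For fixed $h$,
\[
\min\{M,\,t\,G(\pi_t(c),c;\beta+h/\sqrt t)\}-\omega(w_t-Jh)\to0
\]
uniformly in $\pi_t(c)\in\cP$. Indeed, both terms equal $M$ when $\|w_t\|$ exceeds a large constant, by Lemma~\ref{l:reg}, and otherwise a Taylor expansion applies. A change of measure and bounded convergence now give, for fixed $h$ and $n$,
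\[
g_t(\beta+h/\sqrt t,c)\ge\E_\beta\big[\mathbf 1\{\|Z_t\|<n\}\,W(h,Z_t)\,\omega(w_t-Jh)\big]-o(1).
\]
The expectation on the right is at most $Me^{n\|h\|}$, and the left side is nonnegative. So by dominated convergence the inequality may be integrated against $\rho_\tau$.

The measure $W(h,z)\rho_\tau(\mathrm dh)$ is a Gaussian law with the covariance of $Y$, multiplied by its mass $\bar W(z)=\int W(h,z)\rho_\tau(\mathrm dh)$. By Anderson's Lemma, the left side of \eqref{e:local} is at least
\[
\E\big[\mathbf 1\{\|Z\|<n\}\bar W(Z)\big]\;\E\,\omega(JY).
\]
Since $\E\bar W(Z)=1$, letting $n\to\infty$ proves \eqref{e:local}.

\smallskip
\emph{Step 2: averaging over $E$.} Since $0\le g_t\le M$,
\[
\int_Eg_t(\beta,c)\df\beta\ge\int_Eg_t(\beta+h/\sqrt t,c)\df\beta-M\,\big|(E+h/\sqrt t)\setminus E\big|.
\]
The last term is bounded and tends to zero for each $h$, because translation is continuous in $L^1$. Integrate against $\rho_\tau$ and $\nu$, and apply Fatou's Lemma with \eqref{e:local}. Letting $M\to\infty$ and then $\tau\to\infty$ gives
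\[
\liminf_{t\to\infty}\;t\int_E\E_\beta\, G(p_{t+1},c_{t+1};\beta)\df\beta\ge\int_EC(\beta)\df\beta .
\]
Summing over $t$, we get $\int_E\Rg(T;\beta)\df\beta\ge\big(\int_EC(\beta)\df\beta-o(1)\big)\log T$. This contradicts \eqref{e:super}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sqrt}}

\begin{proof}
(a) The matrix $\nabla_pD$ is a scalar multiple of $\nabla_zF$, which is symmetric (see Section~\ref{ss:many}). The map that multiplies both $\lambda$ and $S$ by $1+\delta$ satisfies \eqref{e:scale}. So Proposition~\ref{p:scale} applies.

(b) Suppose first that $\mu/\mu'$ is affine. Along the flow $\dot z=\mu(z)/\mu'(z)$, the function $\log\mu$ increases at unit rate. The flow over time $\log(1+\delta)$ is an affine map $z\mapsto k_\delta z+l_\delta$ that tends to the identity. Thus $(1+\delta)\mu(z)=\mu(k_\delta z+l_\delta)$ on compact sets, for small $\delta$. With $e_1$ the first unit vector,
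\[
\Phi_\delta(a,b)=\big(k_\delta a+l_\delta e_1,\;k_\delta(1+\delta)b\big)
\]
satisfies \eqref{e:scale}, and Proposition~\ref{p:scale} applies.

Suppose now that $\mu/\mu'$ is not affine. It suffices to show that $\beta_0$ is self-identifying. The proof of Proposition~\ref{p:self} under A3b applies once the conclusion of Proposition~\ref{p:many} is established. It is needed only for constant $\sigma$ and $g$, since the sensitivity does not depend on the context. In that case $p(s)$ and the index $z(s)$ are affine in $s$, and $\sigma p(s)=(\mu/\mu')(z(s))$ on $\Lambda$. If $z(s)$ were not constant, then $\mu/\mu'$ would agree with an affine function on an uncountable set, and hence everywhere. So $z(s)$ is constant, and so is $p(s)$. This is the required conclusion with $\ell\equiv1$.
\end{proof}

\section{Proofs of Additional Results}\label{a:more}

We use repeatedly that a real analytic function on an interval vanishes identically if it has uncountably many zeros.

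\subsection{Proof of Lemma~\ref{l:reg}}

\begin{proof}
The graph of $(c,\beta)\mapsto\cP^\star(c;\beta)$ is compact. Hence $p^\star(c)$ is continuous, and $\cP^\star(c;\beta)$ shrinks to $p^\star(c)$, uniformly in $c$, as $\beta\to\beta_0$. Choose $\rho>0$ and $N$ so that, for all $c\in\cC$ and $\beta\in N$, the ball of radius $2\rho$ about $p^\star(c)$ lies in $\cP$ and revenue is uniformly strongly concave on it. Shrink $N$ until $\cP^\star(c;\beta)$ lies within distance $\rho$ of $p^\star(c)$.

Every $\beta\in N$ is then regular, and the Implicit Function Theorem gives the stated smoothness. The bounds on $G$ hold inside the ball by Taylor's Theorem. Outside it, $G$ is bounded above and away from zero by compactness. The last claim follows from the bounded derivative when $\beta\in N$, and from the boundedness of $\cP$ otherwise.
\end{proof}

\subsection{Proof of Proposition~\ref{p:one}}

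\begin{proof}
Both sides of \eqref{e:one} are analytic, so it holds for all $z\in\R$.

The function $u(\cdot)$ maps $\R$ onto $\R$. To see this, fix $u_0$. The function $x\mapsto x\mu(u_0-x)$ is positive on $(0,\infty)$. It tends to zero at both ends, because $\mu$ has a finite mean. At a maximizer $x$, the point $z=u_0-x$ has $x(z)=x$, so $u(z)=u_0$.

If $\sigma$ is not constant, its root is therefore a value of $u(\cdot)$. Since $x(z)>0$, equation \eqref{e:one} shows that $g$ vanishes there, and so $g/\sigma$ is constant. If $\sigma$ is constant, then $g/\sigma$ is affine. In either case $w=f'-g/\sigma$ is affine, where $f'$ is the slope of $f$. Dividing \eqref{e:one} by $\sigma(u(z))$, whose zeros are isolated, gives
\begin{equation}\label{e:w}
\psi(z)-f(z)=x(z)\,w\big(z+x(z)\big)\qquad\text{for all }z.
\end{equation}

Let $Z$ have distribution function $\mu$. The left side of \eqref{e:w} is integrable at $Z$. On the other hand, because $\mu(z)\to1$ as $z\to\infty$,
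\[
\E\,x(Z)=\int_{-\infty}^\infty\mu(z)\df z=\infty .
\]
Suppose that $w\not\equiv0$. Then there are $K$ and $\kappa$ such that $|w(z+x)|\ge\kappa$ whenever $x>K(1+|z|)$. The event $\{x(Z)\le K(1+|Z|)\}$ contributes only a finite amount to $\E\,x(Z)$. So the right side of \eqref{e:w} is not integrable, which is a contradiction.

Thus $w\equiv0$, which means that $g=f'\sigma$ and $\psi=f$. It follows that $f(u)-g(u)p=f(u-\sigma(u)p)=\psi(u-\sigma(u)p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:many}}\label{ss:many}

We first record the structure of $H=\nabla_zF$. The vector $F$ is the gradient of $\E\max\{0,\max_i(z_i+\xi_i)\}$, so $H$ is symmetric. Put $h_{ij}=-\partial F_j/\partial z_i$ for $1\le i\le m$, $0\le j\le m$ and $j\ne i$. Raising $z_i$ cannot make another option more likely, so $h_{ij}\ge0$. By A2, $h_{i0}>0$. The $F_j$ sum to one, and therefore
\begin{equation}\label{e:lap}
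(Hw)_i=\sum_{0\le j\le m,\ j\ne i}h_{ij}\,(w_i-w_j).
\end{equation}
Here and below, the zeroth coordinate of a vector of prices or indices is read as $0$. It follows that $w^\top Hw=\sum_ih_{i0}w_i^2+\sum_{1\le i<j}h_{ij}(w_i-w_j)^2$. Thus $H\succ0$ and $F$ is injective. Each $F_i$ is nonnegative and strictly increasing in $z_i$, so it is positive everywhere.

\begin{proof}[Proof under A3b]
Treat $\sigma$ and $g$ as scalars, and define the rational functions $x=\sigma f/g$ and $z=u-x$. For $s\in\Lambda$ with $g(s)\ne0$ we have $x(s)=\sigma(s)p(s)$, and stationarity reads
\begin{equation}\label{e:foc}
H(z(s))\,x(s)=F(z(s)).
\end{equation}
The function $x$ has at most one pole. By analyticity, \eqref{e:foc} holds on an interval $\Omega$, which is $\R$ if there is no pole and an open half-line ending at the pole otherwise.

\smallskip
\emph{Step 1: $x$ is positive on $\Omega$.} Let $x_i$ be the smallest of $x_1,\dots,x_m$. If $x_i\le0$, then \eqref{e:lap} gives $(Hx)_i\le0<F_i$, contrary to \eqref{e:foc}.

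\smallskip
\emph{Step 2: $x$ has no pole.} Suppose that it has one. After an affine change of $s$, we have $\Omega=(0,\infty)$, and $x(s)$ equals $w/s$ plus an affine function, where $w\ne0$. By Step 1, $w$ has nonnegative entries. Let $I=\{i:w_i>0\}$ and $V(s)=\sum_{i\in I}F_i(z(s))$. When \eqref{e:lap} is summed over $I$, the terms with both indices in $I$ cancel. So \eqref{e:foc} and the chain rule give
\[
V=\sum_{i\in I,\,j\notin I}h_{ij}\,(x_i-x_j),\qquad V'=\sum_{i\in I,\,j\notin I}h_{ij}\,(z_i'-z_j'),
\]
where $j=0$ is included. For these pairs, as $s\downarrow0$,
\[
x_i-x_j=\frac{w_i}s+O(1),\qquad z_i'-z_j'=\frac{w_i}{s^2}+O(1).
\]
Comparing the sums term by term gives $V'\le(1/s+K)V$ for small $s$. Integrating $(\log V)'$ from $s$ to a fixed point then gives $V(s)\ge\kappa s$. However, $F_i(z)\le\mathbb P(\xi_i\ge-z_i)$ and $-z_i(s)\sim w_i/s$ for $i\in I$. Since $\xi_i$ is integrable, $V(s)=o(s)$. This is a contradiction, so $\Omega=\R$.

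\smallskip
\emph{Step 3: $x$ is constant.} Each $x_i=\sigma f_i/g$ is now a polynomial. It is affine if $g$ is not constant, and a product of two affine functions if $g$ is constant. By Step 1 it has no real root, so it is constant.

\smallskip
\emph{Step 4: $u$ is constant.} Let $a$ be the slope of $u$, and put $\Pi(s)=x^\top F(u(s)-x)$. By \eqref{e:foc} and the symmetry of $H$,
\[
\Pi'=x^\top Ha=a^\top F,\qquad\Pi''=a^\top Ha .
\]
Thus $\Pi$ is convex on $\R$. It is also bounded, since $F$ is. Hence it is constant, and $H\succ0$ gives $a=0$.

So the index $u-x$ is constant and $p(s)=x/\sigma(s)$, as required.
\end{proof}

For the logit model we use a standard fact. If the rational functions $z_1,\dots,z_n$ have pairwise non-constant differences, then $e^{z_1},\dots,e^{z_n}$ are linearly independent over the rational functions. Indeed, take a shortest relation, divide by its first term and differentiate. The new relation is shorter, so it is trivial. This makes some $e^{z_j-z_l}$ with $j\neq l$ rational, which is impossible because it has an essential singularity on the Riemann sphere.

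\begin{proof}[Proof under A3c]
Here $\partial r/\partial p_i=F_i\,(1-\sigma_i(p_i-r))$. With $R$ the revenue at the stationary point, it follows that
\begin{equation}\label{e:mnl}
p_i=\frac1{\sigma_i}+R\quad\text{for all }i,\qquad R=\sum_j\frac{e^{z_j}}{\sigma_j}.
\end{equation}
Some $g_i$ is not identically zero, so $p_i=f_i/g_i$ on $\Lambda$, apart from at most one point. By \eqref{e:mnl}, $R$ and all the $p_j$ and $z_j$ then agree there with rational functions of $s$.

By analyticity, the second identity in \eqref{e:mnl} holds on an interval on which every $\sigma_j$ is positive. Group together the terms whose exponents differ by constants. Each group has a positive rational coefficient. By linear independence, every $z_j$ is constant.

If all the $\sigma_j$ are constant, then so is $p$. Otherwise some $\sigma_j$ has a root $s_0$. The $\sigma_j$ that vanish at $s_0$ are positive multiples of each other, so $R$ has a pole there. But $\sigma_iR=u_i-z_i-1$ is affine for every $i$. Hence every $\sigma_i$ vanishes at $s_0$, and \eqref{e:mnl} gives $p(s)=\bar p/(s-s_0)$.
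\end{proof}

\subsection{Proof of Proposition~\ref{p:self}}

\begin{proof}
By a line we mean a set of contexts $c(s)=\bar c+sv$. By A4, a set of full $\nu$-measure meets almost every line in an uncountable set, and a set of positive measure meets some line in an uncountable set. By A1, optimal prices are stationary points of revenue. We also use the following observation.
\begin{itemize}
\item[$(*)$] If $\ell$ is affine, then the true index $z(\bar p/\ell(s),c(s);\beta_0)$ cannot take the same value at infinitely many $s$ with $\bar p/\ell(s)\in\cP$.
\end{itemize}
Otherwise the index, being rational in $s$, would be constant. If $\ell$ is constant, this gives $A_0v=(S_0v)\circ p$ for some $p\in\cP$. If not, the price term is bounded as $s\to\infty$, so $A_0v=0$. Both contradict A4.

\smallskip
\emph{Under A3a.} Suppose that one of the conditions on $\Delta$ in \eqref{e:self} fails. Then there are distinct parameters $\beta=(A,S,\vartheta)$ and $\beta'=(A',S',\vartheta')$, one of them equal to $\beta_0$, with the following property. For almost every $c$, some $p\in\cP^\star(c;\beta)$ has
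\begin{equation}\label{e:agree}
D(p,c;\beta')=D(p,c;\beta).
\end{equation}
Let $\mu=F(\cdot\,;\vartheta)$, which is the distribution function of $-\xi$. In the notation of Proposition~\ref{p:one}, the index $z=z(p,c;\beta)$ satisfies $(Sc)p=x(z)$ and $Ac=u(z)$.

Suppose that $Av=0$. Then $\beta'=\beta_0$ by A4, and $u(z)$ is constant along each line. The function $u(\cdot)$ is analytic and not constant, so it has countable level sets. On some line, $z$ therefore takes a single value at uncountably many $s$ where \eqref{e:agree} holds. At these points $p=x(z)/(Sc(s))$, and the true index is constant by \eqref{e:agree}. This contradicts $(*)$.

Hence $Av\ne0$, and each line can be parametrized by $u=Ac$. Along it, $\sigma=Sc$, $f=A'c$ and $g=S'c$ are affine functions of $u$. Let $\psi$ be defined by $F(\psi(z);\vartheta')=\mu(z)$. It is analytic, and it carries the law $\mu$ to the law $F(\cdot\,;\vartheta')$, so $\int|\psi|\df\mu<\infty$. Equation \eqref{e:agree} says that $f-gp=\psi(z)$, which is \eqref{e:one}. On almost every line it holds for uncountably many $u$, and hence for uncountably many $z$. By Proposition~\ref{p:one}, \eqref{e:agree} then holds at all prices for almost every $c$. This contradicts A3a.

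Now suppose that $\gamma^\top\cI(\beta_0)\gamma=0$ for some $\gamma=(\dot A,\dot S,\dot\vartheta)\ne0$. Put $\mu=F(\cdot\,;\vartheta_0)$ and $\psi=-\dot\vartheta^\top\nabla_\vartheta F(\cdot\,;\vartheta_0)/\mu'$. Then $\psi$ is analytic, and $\int|\psi|\df\mu<\infty$ by A3a. With $z=z(p,c;\beta_0)$,
\[
\gamma^\top\nabla_\beta D(p,c;\beta_0)=\mu'(z)\,\big[\dot Ac-(\dot Sc)p-\psi(z)\big].
\]
This vanishes at $p=p^\star(c)$ for almost every $c$. Since $A_0v\ne0$, Proposition~\ref{p:one} applies as before, with $f=\dot Ac$ and $g=\dot Sc$. So the expression vanishes at all prices for almost every $c$, which again contradicts A3a.

\smallskip
\emph{Under A3b or A3c.} The index is linear in the parameter, $F$ is injective and $H$ is invertible. Suppose that \eqref{e:self} fails. Then there are $\beta=(A,S)\in\cB$ and $\gamma=(\dot A,\dot S)\ne0$ such that, for almost every $c$, some $p\in\cP^\star(c;\beta)$ has
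\begin{equation}\label{e:null}
\dot Ac=(\dot Sc)\circ p,\qquad z(p,c;\beta)=z(p,c;\beta_0).
\end{equation}
Indeed, if $\Delta(\beta,\beta)=0$, take $\gamma=\beta-\beta_0$. If $\Delta(\beta_0,\beta')=0$, take $\beta=\beta_0$ and $\gamma=\beta'-\beta_0$. If $\cI(\beta_0)$ is singular, take $\beta=\beta_0$ and $\gamma$ in its kernel.

If $\dot Sc=0$ almost surely, then also $\dot Ac=0$, and $\E[cc^\top]\succ0$ gives $\gamma=0$. So $\dot Sc\ne0$ with positive probability. Hence on some line there are uncountably many $s$ at which $\dot Sc(s)\ne0$ and \eqref{e:null} holds. Apply Proposition~\ref{p:many} with $u=Ac(s)$, $\sigma=Sc(s)$, $f=\dot Ac(s)$ and $g=\dot Sc(s)$. At infinitely many $s$, the price is $\bar p/\ell(s)$ and the index under $\beta$ is constant. By \eqref{e:null} the true index is constant there too, which contradicts $(*)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:rate}}

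\begin{proof}
\emph{Step 1: the estimate predicts well at past prices.} For probability vectors $q$ and $q'$,
\[
\sum_y\sqrt{q_yq_y'}=1-\frac12\sum_y\Big(\sqrt{q_y}-\sqrt{q'_y}\Big)^2\le1-\frac18\|q-q'\|^2 .
\]
Averaging first over the response and then over the context shows that, for each fixed $\beta$,
\[
M_n(\beta)=\exp\Big\{\tfrac12\big(L_n(\beta)-L_n(\beta_0)\big)+\tfrac18\sum_{s<n}\Delta(\hat\beta_s,\beta)\Big\}
\]
is a supermartingale with $M_0=1$. Take a $1/t$-net of $\cB$ with $O(t^k)$ points. By the maximal inequality and a union bound, with probability $1-O(t^{-2})$ we have $\sup_nM_n\le t^{k+2}$ at every point of the net. For $n\le t$, the function $\log M_n$ is $Kt$-Lipschitz in $\beta$. Since $L_n(\hat\beta_n)\ge L_n(\beta_0)$, on this event
\begin{equation}\label{e:insample}
\sum_{s<n}\Delta(\hat\beta_s,\hat\beta_n)\le K\log t\qquad\text{for all }n\le t .
\end{equation}

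\emph{Step 2: nearly optimal prices are informative.} The function $\Delta$ is lower semicontinuous on $\cB\times\cB$, by Fatou's Lemma and the compactness of the graph of $\cP^\star$. We claim that there is an open ball $N_0$ about $\beta_0$ such that
\begin{equation}\label{e:coercive}
\Delta(\beta',\beta)\ge\kappa\|\beta-\beta_0\|^2\qquad\text{for all }\beta'\in N_0,\ \beta\in\cB .
\end{equation}
Since $\cI(\beta_0)\succ0$ and $q_0=1-\sum_{i\ge1}q_i$, we have $\E\|\nabla_\beta D(p^\star(c),c;\beta_0)\gamma\|^2\ge\kappa^2\|\gamma\|^2$ for all $\gamma$. For $\beta$ near $\beta_0$, a Taylor expansion and Lemma~\ref{l:reg} then give
\[
\Delta(\beta',\beta)^{1/2}\ge\big(\kappa-K\|\beta-\beta_0\|-K\|\beta'-\beta_0\|\big)\,\|\beta-\beta_0\| .
\]
This proves \eqref{e:coercive} when both parameters are within a small distance $\rho$ of $\beta_0$. On the compact set of $\beta\in\cB$ with $\|\beta-\beta_0\|\ge\rho$, we have $\Delta(\beta_0,\beta)>0$. By lower semicontinuity, $\Delta(\beta',\beta)$ is bounded away from zero on this set for all $\beta'$ near $\beta_0$. The claim follows.

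\smallskip
\emph{Step 3: wrong estimates are rare.} We have $\Delta(\beta,\beta)>0$ on the compact set $\cB\setminus N_0$. By lower semicontinuity, this set is covered by finitely many relatively open sets $O$ such that $\Delta\ge\kappa$ on $O\times O$. Apply \eqref{e:insample} at the last time $n\le t$ with $\hat\beta_n\in O$. It shows that $O$ is visited at most $K\log t$ times. So all but $K\log t$ of the estimates $\hat\beta_0,\dots,\hat\beta_t$ lie in $N_0$.

Now \eqref{e:insample} and \eqref{e:coercive} give
\[
\kappa\,(n-K\log t)\,\|\hat\beta_n-\beta_0\|^2\le K\log t\qquad\text{for all }n\le t.
\]
This proves the result for $n\ge2K\log t$. For smaller $n$ it holds because $\cB$ is bounded.
\end{proof}

\subsection{Proof of Proposition~\ref{p:scale}}

We use the Bretagnolle--Huber Inequality, $\int\min\{\mathrm dP,\mathrm dP'\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Lemma~2.6]{Ts}.

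\begin{proof}
The regular parameters are covered by countably many balls $N$ as in Lemma~\ref{l:reg}. Fix one of them. Let $\delta$ be small, and suppose that $\beta$ and $\beta'=\Phi_\delta\beta$ both lie in $N$.

By \eqref{e:scale}, $r(p,c;\beta')=r((1+\delta)p,c;\beta)$. The optimal prices are unique and uniformly interior, so $p^\star(c;\beta')=p^\star(c;\beta)/(1+\delta)$. They are also bounded away from zero. Lemma~\ref{l:reg} therefore gives
\begin{equation}\label{e:sep}
G(p,c;\beta)+G(p,c;\beta')\ge\kappa\delta^2\qquad\text{for all }p\text{ and }c.
\end{equation}
Since $\nabla_pD$ is symmetric, $\nabla_pr=D+(\nabla_pD)p$. Expanding \eqref{e:scale} in $\delta$, we find
\[
D(p,c;\beta')-D(p,c;\beta)=\delta\,\nabla_pr(p,c;\beta)+O(\delta^2)=O\big(\delta\|p-p^\star(c;\beta)\|+\delta^2\big).
\]
The response probabilities are bounded away from zero. So, by the chain rule and Lemma~\ref{l:reg}, the laws $P$ and $P'$ of the history up to time $T$ satisfy
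\[
\mathrm{KL}(P\|P')\le K\big(\delta^2\,\Rg(T;\beta)+\delta^4T\big).
\]

Take $\delta=T^{-1/4}$. If $\Rg(T;\beta)\le\sqrt T$, then this divergence is at most $2K$. By \eqref{e:sep} and the Bretagnolle--Huber Inequality, it then holds that
\[
\Rg(T;\beta)+\Rg(T;\beta')\ge3\eta\sqrt T,
\]
for a constant $\eta\in(0,1)$ that depends only on the model and on $N$.

Let $E_n=\{\beta\in N:\Rg(T;\beta)\le\eta\sqrt T\text{ for all }T\ge n\}$. We have shown that $E_n\cap\Phi_\delta^{-1}E_n$ is empty when $\delta=T^{-1/4}$ and $T$ is large. But $|E_n\cap\Phi_\delta^{-1}E_n|\to|E_n|$ as $\delta\to0$, as one sees by approximating the indicator of $E_n$ in $L^1$ by continuous functions of compact support. So every $E_n$ is null. Outside their union, $\limsup_T\Rg(T;\beta)/\sqrt T\ge\eta$ on $N$.
\end{proof}

\end{document}
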